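# When Can a Sense of Direction Be Bootstrapped? Action Geometry in Sparse-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed goal selection approaches a distant target by practising goals that a critic believes to be close to it. The guarantee for DISCOVER (Diaz-Bone et al., 2025) assumes that the agent is told noisy distances to the target, although a sparse reward provides no such signal. We remove this feedback and ask what a sense of direction then costs. We assume that transitions are affine in the action and that the distance to the target, initially at most $D$, is linear in $d$ known features. The answer depends on the *shape of the action set*. With exact knowledge of the dynamics at the selected goals, $\Theta(Dd^2)$ episodes are necessary and sufficient for an ellipsoid of any dimension. This rate characterizes ellipsoids: every other convex body requires $\Omega(Dd^3)$ episodes, and the triangle attains that bound. For a half-disk, and for cubes of growing dimension, the cost is $\exp(\Omega(\sqrt d))$ even when all values are $O(d)$. For ellipsoids, the cost remains polynomial when the agent only sees sampled transitions.

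## 1 Introduction

An agent facing a sparse-reward task must decide where to explore before it has ever succeeded. DISCOVER [4] does so by scoring achieved goals $g$ for achievability, novelty and relevance. Relevance is the critic's estimate of $V^\star(g,g^\star)$, the value of travelling from $g$ to the target $g^\star$. When values are linear in $d$ features, its authors prove a bound of $\widetilde O(Dd^2)$ episodes at unit expansion rate, whatever the volume of the goal space.

The implementation bootstraps relevance from the agent's experience. The theorem instead assumes noisy observations involving $V^\star(g,g^\star)$, which the authors point out and interpret as a generalization condition. This suggests a question: *for which control systems can the direction to a never-reached target be inferred from experience alone?*

Before the first success, a critic can be tested through the Bellman equation at achieved goals. This equation optimizes over actions, so the geometry of the action set determines how much each test reveals. We find that **direction can be bootstrapped at the rate $Dd^2$ if and only if the action set is an ellipsoid**.

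We make three contributions:

1. We prove volume-independent bounds for a DISCOVER-style rule that receives no relevance feedback. An ellipsoid of any dimension costs as much as two discrete actions.
2. We show that the minimax rate is $\Theta(Dd^2)$ for ellipsoids and $\Omega(Dd^3)$ for every other convex body, without assuming symmetry or smoothness.
3. We prove exponential lower bounds for cubes and for fixed two-dimensional action sets. Among planar sets bounded by finitely many segments and elliptic arcs, we determine exactly which have polynomial cost.

## 2 Related Work

**Goal selection.** Hindsight relabeling [1], frontier goals [9] and returning before exploring [6] make use of states that have already been reached. Guarantees for undirected exploration depend on the size of the goal space [12]. DISCOVER removes this dependence using relevance feedback. Our lower bounds cover every way of processing the agent's experience, including relabeling.

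**Linear optimal values.** The closest technical work is TensorPlan [13]. With $A$ actions and a linear optimal state-value function, it solves finite-horizon planning with a number of queries polynomial in $d^A$. It multiplies the $A$ Bellman residuals to obtain a constraint that is linear in a lifted space. Our upper bounds use this idea and its optimistic elimination scheme. What we add is that a quadratic constraint suffices for a whole ellipsoid of actions.

Known exponential lower bounds use a number of actions that grows with $d$ [13, 14]. We borrow their hidden hypercube vertex, and the use of concentration in [14]. Polynomial bounds for large action sets are known when both $Q^\star$ and $V^\star$ are linear [5]. They are also known when $Q^\star$ is linear, actions explore every direction of feature space, and further conditions hold [8]. To our knowledge, none was known for curved action sets when only $V^\star$ is linear.

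**Convexity and low-rank matrices.** Flat intersections of a convex surface with its reflected or homothetic copies are known to force strong structure [7, 11]. We need a version for translates of a cone, which we prove directly. Our use of parallel classes of lines to turn an additive relation into a low-rank matrix follows constructions for matrices with few distinct entries [3].

## 3 Problem Setting

We consider an MDP with a finite but arbitrarily large state space $\mathcal S$, an initial state $s_0$ and a target $g^\star\ne s_0$. Every step has reward $-1$ until the target is reached. Thus $h^\star(s)=-V^\star(s,g^\star)$ is the least expected time to the target.

Actions lie in a known convex body $U\subset\mathbb R^m$, that is, a compact convex set with nonempty interior. The unknown transition probabilities $p(s'\mid s,u)$ are affine in $u$ and may depend arbitrarily on $s$. One example is a maze with $U\subseteq[-1,1]^m$, in which the move $\pm e_i$ is attempted with probability $(1\pm u_i)/2m$ and may be blocked by an unknown wall. Another is any MDP with finitely many actions, where $U$ is the simplex of mixed actions.

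### 3.1 Goal Selection without Relevance Feedback

The set of achieved goals starts as $\mathcal G_{\rm ach}=\{s_0\}$. In each episode the agent selects $g\in\mathcal G_{\rm ach}$, returns to it, and takes one action. The successor joins $\mathcal G_{\rm ach}$. As in the analysis of [4], we abstract away the policy that performs the return.

Under *sampled feedback*, the agent sees only the successor. Under *exact feedback*, it also sees $p(\cdot\mid g,\cdot)$ before acting. It never observes a value. We write $N$ for the number of episodes until $g^\star\in\mathcal G_{\rm ach}$.

## 4 Bootstrapped Relevance

A *critic* is a candidate $h$ for $h^\star$. Its residual at $g$ is the affine function
$$R_{h,g}(u)=1+\sum_{s'}p(s'\mid g,u)\,h(s')-h(g).$$
For an affine function $q$, write $\mu(q)=\min_{u\in U}q(u)$. The Bellman equation says that $\mu(R_{h^\star,g})=0$ for all $g\neq g^\star$. We say that $h$ *stalls* at $g$ if $\mu(R_{h,g})>0$, meaning that no action makes the progress that $h$ promises.

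Let $\rho_t(g)$ be the length of the shortest route from $s_0$ to $g$ along the transitions experienced so far. Given a set $\mathcal H_t$ of surviving critics, we select
$$\boxed{\ (g_t,h_t)\in\operatorname*{arg\,min}_{g\in\mathcal G_{\rm ach},\ h\in\mathcal H_t}\ \alpha\,\rho_t(g)+(1-\alpha)\,h(g).\ }\tag{1}$$
The two terms are DISCOVER's achievability and relevance. Minimizing over $\mathcal H_t$ takes the place of its uncertainty bonus.

> **Algorithm 1 (exact feedback).** Let $\mathcal H_1$ be the full critic class. For $t=1,2,\dots$:
> 1. Select $(g_t,h_t)$ by (1).
> 2. Play a minimizer of $R_{h_t,g_t}$ and record the successor.
> 3. If $h_t$ stalls at $g_t$, set $\mathcal H_{t+1}=\{h\in\mathcal H_t:\mu(R_{h,g_t})=0\}$. Otherwise set $\mathcal H_{t+1}=\mathcal H_t$.

### 4.1 Connection to the Geometry of the Action Set

**Informal Assumption 4.1** (formalized in Appendix A.2). Transitions are affine in the action, $h^\star$ is linear in $d$ known features, and $h^\star(s_0)\le D$. The agent knows a bound $H$ on the values and can return to achieved goals.

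Let $N_U(d,D)$ be the minimax value of $\mathbb E N$ under exact feedback, with $H$ and $|\mathcal S|$ unrestricted.

**Informal Theorem 4.2** (formalized in Theorem A.7). *For large $d$ and $D\ge6\log_2d$,*
$$N_U(d,D)=\Theta(Dd^2)\ \text{ if $U$ is an ellipsoid},\qquad N_U(d,D)=\Omega_U(Dd^3)\ \text{ otherwise}.$$

On the unit ball, the function $q(u)=c+\langle b,u\rangle$ satisfies
$$\Big(\min_U q\Big)\Big(\max_U q\Big)=c^2-\|b\|^2.\tag{2}$$
This quadratic vanishes when the Bellman equation holds and is positive at a stall. Each stall therefore gives a new quadratic equation for the critic, and only $O(d^2)$ such equations can be independent. Most of our work goes into showing that no other shape allows this rate, under any algorithm.

## 5 Results

**Insight 1: For ellipsoids, experience can replace relevance feedback.** With $\alpha=0$, Algorithm 1 needs at most $(D+1)\binom{d+2}{2}$ episodes in expectation, independently of $m$, $H$ and $|\mathcal S|$ (Theorem A.1). Under sampled feedback, $\widetilde O(m^2d^6H^5)$ episodes suffice (Theorem A.2).

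**Insight 2: No action set has an exponent strictly between two and three.** Every convex body other than an ellipsoid allows order $d^3$ false leads that must be checked separately, each at a cost of order $D$ (Theorem A.7). The gap is sharp, since the triangle has rate $\Theta(Dd^3)$.

**Insight 3: Cubes are exponentially harder than balls.** For $U=[-1,1]^m$, there are problems with $d,H=O(m^2)$ that require $e^{\Omega(m)}$ episodes even under exact feedback (Theorem A.9). For a ball with the same parameters, polynomially many sampled transitions suffice. The hard problems would take only $O(m)$ episodes if the agent were told $h^\star$ at its selected goals.

**Insight 4: Two action dimensions suffice for exponential hardness.** Cutting any cap off a disk raises the cost to $\exp(\Omega_U(\sqrt d))$. More generally, let $U$ be planar and bounded by finitely many segments and elliptic arcs. Its cost is polynomial exactly when it contains the full ellipse of each arc (Corollary A.10). Polygons, stadiums and rounded squares are polynomial. Half-disks, lenses and Reuleaux triangles are exponentially hard.

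## 6 Conclusion

Whether an agent can infer the direction to an unseen target depends on the shape of its action set, and ellipsoids are the unique shapes with quadratic cost in $d$.

These are worst-case results about episodes. Solving (1) may be computationally hard, the return to a goal is idealized, and the exponents under sampled feedback are not optimized. The instances in Theorem A.7 contain mistakes whose recovery time is comparable to the lower bound, whereas those in Theorem A.9 have all values $O(d)$. Classifying all convex bodies of polynomial cost remains open.

## References

1. M. Andrychowicz et al. Hindsight experience replay. NeurIPS, 2017.
2. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
3. B. Bukh. Ranks of matrices with few distinct entries. *Israel J. Math.*, 2017.
4. L. Diaz-Bone, M. Bagatella, J. Hübotter and A. Krause. DISCOVER: Automated curricula for sparse-reward reinforcement learning. NeurIPS, 2025.
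5. S. Du et al. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
6. A. Ecoffet et al. First return, then explore. *Nature*, 2021.
7. J. Jerónimo-Castro and T. McAllister. Two characterizations of ellipsoidal cones. *J. Convex Anal.* 20, 2013.
8. Z. Jia, R. Jia, D. Madeka and D. Foster. Linear reinforcement learning with ball structure action space. ALT, 2023.
9. S. Pitis et al. Maximum entropy gain exploration for long horizon multi-goal reinforcement learning. ICML, 2020.
10. D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
11. V. Soltan. Convex hypersurfaces with hyperplanar intersections of their homothetic copies. *J. Convex Anal.* 22, 2015.
12. J. Tarbouriech et al. Adaptive multi-goal exploration. AISTATS, 2022.
13. G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang and C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. COLT, 2021.
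14. G. Weisz, C. Szepesvári and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.

# Appendix

## A Proofs

### A.1 Notation

Let $C=\{q:\mu(q)\ge0\}$ be the cone of affine functions on $\mathbb R^m$ that are nonnegative on $U$. Its interior is $\{\mu>0\}$ and its boundary is $\{\mu=0\}$.

Fix an affine function $\pi$ with $\pi(U)=[0,1]$. A *binary choice* is a transition to two given states with probabilities $\pi(u)$ and $1-\pi(u)$.

### A.2 Assumptions

**Assumption 1 (Affine transitions).** Each map $u\mapsto p(s'\mid s,u)$ is affine.

**Assumption 2 (Linear critics).** The agent knows a compact class $\mathcal H\subseteq[0,H]^{\mathcal S}$ whose span has dimension at most $d$. Moreover, $h^\star\in\mathcal H$ and $h^\star(s_0)\le D$.

**Assumption 3 (Achievability).** Episodes follow the protocol of Section 3.1.

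Given features, one can take $\mathcal H$ to be all their linear combinations with values in $[0,H]$. The assumptions hold throughout. Note that $D,H\ge1$.

### A.3 Upper Bounds

**Theorem A.1.** *Let $U$ be the convex hull of $k_1$ points and $k_2$ ellipsoids, and put $k=k_1+2k_2$. For $\alpha\in[0,\frac12)$, Algorithm 1 satisfies*
$$\mathbb EN\le\Big(1+\frac{1-\alpha}{1-2\alpha}D\Big)\binom{d+k}{k}.$$

*Proof.* Define
$$Q(q)=\prod_v q(v)\prod_E\Big(\min_Eq\Big)\Big(\max_Eq\Big),$$
where $v$ and $E$ range over the points and ellipsoids. By (2), $Q$ is a polynomial of degree $k$ in the coefficients of $q$. It vanishes if $\mu(q)=0$ and is positive if $\mu(q)>0$.

Index the stalls by $(g_i,h_i)$ and put $P_i(h)=Q(R_{h,g_i})$. These are polynomials of degree at most $k$ on the span of $\mathcal H$. They satisfy
$$P_i(h_i)>0,\qquad P_i(h_j)=0\ \ (j>i),\qquad P_i(h^\star)=0.$$
Hence the $P_i$ and the constant $1$ are linearly independent. There are thus at most $M-1$ stalls, where $M=\binom{d+k}k$.

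Let $\Phi_t$ be the minimum in (1). The critic $h^\star$ always survives, so $0\le\Phi_t\le(1-\alpha)D$. Suppose episode $t$ has no stall, and let $s'$ be its successor. Then $h_t$ survives, $\rho_{t+1}(s')\le\rho_t(g_t)+1$, and the conditional mean of $h_t(s')$ is at most $h_t(g_t)-1$. So $\Phi$ decreases by at least $1-2\alpha$ in conditional expectation.

A stall increases $\Phi$ by at most $(1-\alpha)D$. Telescoping up to $\min(N,T)$ and letting $T\to\infty$ gives
$$(1-2\alpha)\,\mathbb E[\text{number of episodes without a stall}]\le M(1-\alpha)D.$$
Adding the stalls proves the claim. ∎

**Theorem A.2.** *If $U$ is an ellipsoid, some agent with sampled feedback satisfies $\mathbb EN=\widetilde O(m^2d^6H^5)$.*

*Proof.* We may assume that $U$ is the unit ball and that $\mathcal H$ spans exactly $d$ dimensions. Choose a basis $\varphi_1,\dots,\varphi_d\in\mathcal H$ of maximal absolute determinant [2]. By Cramer's rule, every critic is $\sum_l\theta_l\varphi_l$ with $|\theta_l|\le1$.

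Put $M=(d+1)^2$, and let $J$ be the least positive integer with $2^J>(1+512JM^2H^4)^M$. Then $J=O(M\log(MH))$. Set
$$\epsilon=\frac1{128H\sqrt J},\qquad T=\lceil20HJ\rceil.$$

*The agent.* A run lasts $T$ rounds, or until the end of the round in which the target is found. Each round selects $(g_t,h_t)$ by (1) with $\alpha=0$, and samples each of the actions $0,e_1,\dots,e_m$ at $g_t$ exactly $n$ times. Affine interpolation gives an empirical residual $\widehat R_h$ for every critic. The agent then plays a minimizer of $\widehat R_{h_t}$ once. If $\mu(\widehat R_{h_t})>\frac12$, it declares a stall and discards all critics with $|\mu(\widehat R_h)|>\epsilon$.

Call a round *accurate* if $|\widehat R_h-R_{h,g_t}|\le\epsilon$ on $U$ for all critics. It suffices to estimate the $d(m+1)$ feature means to within $\epsilon/(3d\sqrt m)$. By Hoeffding's inequality, some $n=\widetilde O(md^4H^4)$ makes each round accurate with conditional probability at least $1-1/(4T)$.

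*Counting stalls.* Let $\nu$ be the number of rounds in the run that precede any inaccurate round. During these rounds $h^\star$ survives. Index their stalls by $(g_i,h_i)$, and let $Q$ be the quadratic (2). Residuals are bounded by $2H$ in absolute value on $U$, so
$$Q(R_{h_j,g_j})\ge\tfrac1{16},\qquad |Q(R_{h_j,g_i})|\le4\epsilon H\quad(i<j).$$
With $\bar\theta=(1,\theta)$, we can write $Q(R_{h,g_i})=\langle X_i,\bar\theta\bar\theta^\top\rangle$. The coefficient of each $\bar\theta_l$ in $R_{h,g_i}$ is an affine function $c_l+\langle b_l,u\rangle$ with $|c_l|+\|b_l\|\le H$. Hence the entries $c_lc_{l'}-\langle b_l,b_{l'}\rangle$ of $X_i$ are at most $H^2$ in absolute value. Thus $\|X_i\|_F\le\sqrt MH^2$ and $\|\bar\theta\bar\theta^\top\|_F\le\sqrt M$. Lemma A.11 and the choice of $J$ show that there are fewer than $J$ stalls.

*Counting rounds.* The potential $\Phi$ lies in $[0,H]$. In an accurate round without a stall, the final action has residual at most $\frac34$. Conditionally on the estimates, $\Phi$ therefore drops by at least $\frac14$ in expectation. Telescoping as before gives $\mathbb E\nu\le4HJ+J\le T/4$.

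With probability at least $\frac12$, all rounds are accurate and $\nu<T$, which means that the target was found. Restarting after each unsuccessful run gives $\mathbb EN\le2T((m+1)n+1)$. ∎

### A.4 Proof of Informal Theorem 4.2

All our lower bounds start from a *template*. It consists of a finite set $Z$ of hypotheses, an affine transition kernel $p_0$ on a finite set of non-target states, and a *profile* $f_s:Z\to[1,\infty)$ for each such state. Set $h_z(s)=f_s(z)$ and $h_z(g^\star)=0$. We say that $s$ *exposes* $z$ if $\mu(R_{h_z,s})\ne0$ under $p_0$.

**Lemma A.3.** *Suppose that no sequence of $T$ goals selectable under $p_0$ exposes more than half of $Z$. Then there are MDPs indexed by $z\in Z$, with $h^\star=h_z$ and common critic class $\{h_z:z\in Z\}$, on one of which any given agent with exact feedback has $\mathbb EN\ge(T+1)/2$. The critics and the profiles span spaces of equal dimension.*

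*Proof.* MDP $z$ uses $p_0$ at states that do not expose $z$. At a state $s$ that exposes $z$, every action reaches $g^\star$ with probability $1/f_s(z)$ and otherwise stays at $s$.

The bounded nonnegative function $h_z$ now satisfies the Bellman equation at every non-target state. By optional stopping, its greedy policy has expected hitting time at most $h_z$, and no policy does better. Hence $h^\star=h_z$. Both dimensions equal the rank of the matrix $(f_s(z))$.

Run the agent for $T$ episodes on $p_0$, extending its behavior arbitrarily where it is undefined. Draw $z$ uniformly and independently. With probability at least $\frac12$, no selected goal exposes $z$. On this event, the run agrees with a coupled run in MDP $z$, so $N\ge T+1$. ∎

**Lemma A.4 (False leads).** *Let $n=2^r\ge2$ and $Z=\{0,\dots,n-1\}^k$. Let $W$ be a linear space of functions on $Z$ that contains all functions of a single coordinate. Suppose that affine functions $F_{x,z}$, for $x,z\in Z$, satisfy:*

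- *$z\mapsto F_{x,z}(u)$ belongs to $W$ for all $x$ and all $u\in\mathbb R^m$;*
- *$\mu(F_{x,x})>0$, and $\mu(F_{x,z})=0$ for $z\ne x$.*

*Then $N_U(\dim W,\,kr+L)\ge Ln^k/4$ for every integer $L\ge1$.*

*Proof.* Put $T=Ln^k/2$, and let $\delta(x,z)$ count the coordinates in which $x$ and $z$ differ. For each $x$, enclose $U$ in a simplex on which $F_{x,x}>0$. Denote its vertices by $v_{x,0},\dots,v_{x,m}$. By first scaling $F$ up and then choosing $c>0$ large, we ensure that
$$P_{x,j}(z):=c\,\delta(x,z)+F_{x,z}(v_{x,j})\ge T+1\quad\text{for all }x,j,z.$$
The template has three parts.

*Tree.* Starting at $s_0$, binary choices write the $kr$ bits of an element $x\in Z$. A prefix of length $i$ has profile $L+kr-i+c\,e(z)$. Here $e(z)$ counts the coordinates in which some bit written so far disagrees with $z$. Appending a bit never decreases $e(z)$, and appending the bit of $z$ preserves it. So internal nodes expose nothing.

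*Corridors.* Leaf $x$ is the first of $L$ states in a deterministic chain, with profiles $L+c\,\delta(x,z),\dots,1+c\,\delta(x,z)$. From the last state, action $u$ enters pit $(x,j)$ with probability equal to the $j$th barycentric coordinate of $u$.

*Pits.* Pit $(x,j)$ is a deterministic chain with profiles $P_{x,j},P_{x,j}-1,\dots,P_{x,j}-T$. Its last state is absorbing under $p_0$ and cannot be selected within $T$ episodes. Its other states expose nothing.

The residual at the end of corridor $x$ is exactly $F_{x,z}$, so this state exposes only $z=x$. The other corridor states expose nothing. Exposing $x$ thus requires selecting all $L$ states of its corridor, and $T$ episodes expose at most $T/L=|Z|/2$ hypotheses. All profiles lie in $W$ and $f_{s_0}=kr+L$, so Lemma A.3 applies. ∎

To construct false leads with $k=3$, we need two geometric results. Once a vertical direction is chosen, a planar convex body has the form
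$$K=\{(x,y):x_-\le x\le x_+,\ y_-(x)\le y\le y_+(x)\},$$
with $y_-$ convex and $y_+$ concave. Call the direction *independent* if $1,x,y_-,y_+$ are linearly independent on $(x_-,x_+)$. This does not depend on the remaining choice of affine coordinates.

**Lemma A.5.** *A planar convex body that is neither a triangle nor an ellipse has an independent direction that is parallel to none of its edges.*

*Proof.* Independence is witnessed by a nonzero determinant of values at four interior abscissas, so it persists under small rotations. There are only countably many edges. It therefore suffices to show that a body with no independent direction is a triangle or an ellipse.

*Case 1: $K$ has a corner*, meaning a point with more than one supporting line. There are only countably many corners.

We first claim that no chord between two corners $A,B$ meets the interior. Otherwise, take a vertical direction close to $AB$ and parallel to no line through two corners. After labelling, $A$ is a kink of $y_+$ and $B$ is a kink of $y_-$. At each kink the other function is differentiable. Both functions must then have coefficient zero in any linear relation, so the direction is independent.

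Now take a corner $A$ and a vertical chord through the interior, with top end $A$, whose bottom end is not a corner. The coefficient of $y_+$ in a linear relation must vanish, so $y_-$ is affine. Its graph is an edge $BB'$. The endpoints also have vertical supporting lines, so they are corners. By the claim, $AB$ and $AB'$ lie in $\partial K$. Hence $K$ is the triangle $ABB'$.

*Case 2: $K$ has no corner.* Neither $y_-$ nor $y_+$ is affine in any direction, since that would produce corners. One is convex and the other concave. So in every direction,
$$y_++\lambda y_-\ \text{ is affine for some }\lambda>0.\tag{3}$$

Call a boundary point *regular* if the boundary is locally a graph with a second-order Taylor expansion at that point. Call it *curved* if the quadratic coefficient is also nonzero. These notions do not depend on the affine coordinates. By (3), each property passes from one end of a chord through the interior to the other.

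Let $A$ be a point of $K$ farthest from the origin. Then $K$ lies in a disk whose boundary passes through $A$. The unique supporting line at $A$ meets $K$ only there, so every chord from $A$ meets the interior. Convex functions have second-order expansions almost everywhere (Alexandrov's theorem). Hence some point is regular, and therefore $A$ is regular. The enclosing disk shows that $A$ is curved. Consequently every boundary point is curved.

Fix a direction. Near the leftmost point $(x_-,y_0)$, we then have
$$y_\pm(x)=y_0\pm(\kappa+o(1))\sqrt{x-x_-}\quad\text{for some }\kappa>0.$$
This forces $\lambda=1$ in (3). So $K$ is preserved by an affine reflection in every direction.

We finish with the classical argument. These reflections preserve the unique inscribed ellipse of largest area. In coordinates where this ellipse is the unit disk, they are all the orthogonal reflections. Hence $K$ is a disk in those coordinates. ∎

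**Proposition A.6.** *If $U$ is not an ellipsoid, there are affine functions $w,q_0,\dots,q_I$ such that, with $q=q_0+\sum_{i=1}^I(q_i-q_0)$,*
$$\mu(q_i)=\mu(q_i+w)=0\ \ (0\le i\le I),\qquad \mu(q)=0,\qquad\mu(q+w)>0.$$

*Proof.* *Reduction to the plane.* Segments are ellipsoids, so $m\ge2$. Suppose all planar projections of $U$ were ellipses. On each two-dimensional subspace, the support function of $U$ would be a linear function plus a Euclidean norm. Its odd part would then be linear, and its even part would be a norm obeying the parallelogram law. By the Jordan–von Neumann theorem, that norm is Euclidean, and $U$ would be an ellipsoid.

So some planar projection is not an ellipse. Pulling affine functions back along the projection preserves their minima. We may therefore assume that $m=2$ and $0\in\operatorname{int}U$.

Now $C$ is the cone over $\{1\}\times K$, where $K=-U^\circ$ is the reflected polar body. Polarity is an involution that preserves ellipses, so $K$ is not an ellipse. If $K$ is a triangle, identify $C$ with $\mathbb R^3_{\ge0}$ and take $q_0=0$, $q_1=e_1$, $q_2=e_2$ and $w=e_3$.

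*A non-planar curve.* Otherwise, use the coordinates of Lemma A.5, extended linearly to $\mathbb R^3$. Put $w=(0,0,1)$ and $\Gamma=\partial C\cap(\partial C-w)$. Since $K$ has no vertical edge, $\Gamma$ is exactly the curve
$$\gamma(x)=\frac{(1,\,x,\,y_-(x))}{y_+(x)-y_-(x)},\qquad x_-<x<x_+.$$
By independence, $\Gamma$ lies in no affine plane. As $x\to x_\pm$, it tends to infinity in the direction $r_\pm=(1,x_\pm,y_-(x_\pm))\in\partial C$. Neither $y_-$ nor $y_+$ is affine, so $r_-+r_+\in\operatorname{int}C$.

Choose $q_0=\gamma(x_0)$ whose first coordinate exceeds that of some other point of $\Gamma$. Let $\mathcal K$ be the convex cone generated by $\Gamma-q_0$. It has nonempty interior, and its closure contains $r_-+r_+$. It also contains a vector with negative first coordinate, which lies outside $C$.

We can therefore pick $v\in\mathcal K\cap\operatorname{int}C$, and then $v'\in\mathcal K\setminus C$ outside the two planes $\operatorname{span}(v,r_\pm)$. The segment $[v,v']$ misses both closed rays $\mathbb R_{\ge0}r_\pm$.

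*A path of finite sums.* Write $v=\sum_ja_j(\gamma(x_j)-q_0)$ and $v'=\sum_ja_j'(\gamma(x_j)-q_0)$ as finite sums with nonnegative coefficients. For $s\ge0$, define
$$\psi_j(s)=\lfloor s\rfloor\big(\gamma(x_j)-q_0\big)+\gamma\big(x_0+(s-\lfloor s\rfloor)(x_j-x_0)\big)-q_0.$$
This function is continuous and stays within bounded distance of $s(\gamma(x_j)-q_0)$. Each of its values is a finite sum of elements of $\Gamma-q_0$. For $\Lambda>0$, consider the path
$$\xi(t)=q_0+\sum_j\psi_j\big(\Lambda((1-t)a_j+ta_j')\big)=\Lambda\big((1-t)v+tv'\big)+O(1),\qquad t\in[0,1].$$
The error is uniform in $t$ and $\Lambda$. For large $\Lambda$, the path avoids $\Gamma$, because its points have large norm and directions bounded away from those of $r_\pm$.

Also for large $\Lambda$, the function $\min\{\mu(\xi(t)),\mu(\xi(t)+w)\}$ is positive at $t=0$ and negative at $t=1$. It therefore vanishes at some point $q=q_0+\sum_{i=1}^I(q_i-q_0)$ of the path, where all $q_i\in\Gamma$.

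Since $q\notin\Gamma$, one of $\mu(q)$ and $\mu(q+w)$ is zero and the other is positive. If $\mu(q)$ is the positive one, replace each $q_i$ by $q_i+w$ and $w$ by $-w$. ∎

**Theorem A.7.** *Let $D\ge6\log_2d$.*

1. *If $U$ is an ellipsoid and $d\ge4$, then $N_U(d,D)=\Theta(Dd^2)$ with absolute constants.*
2. *Otherwise, there is $c_U>0$ such that $N_U(d,D)\ge c_UDd^3$ for all sufficiently large $d$. For a triangle, $N_U(d,D)=\Theta(Dd^3)$.*

*Proof.* Both upper bounds follow from Theorem A.1. For the lower bound in part 1, take $k=2$ and
$$F_{x,z}=\mathbb 1[x_1=z_1]\,\pi+\mathbb 1[x_2=z_2]\,(1-\pi).$$
This satisfies the conditions of Lemma A.4 with $\dim W\le2n$.

For part 2, take $k=3$ and use Proposition A.6 to define
$$F_{x,z}=q_0+\sum_{i=1}^I\mathbb 1[x_1+ix_2=z_1+iz_2]\,(q_i-q_0)+\mathbb 1[x_3=z_3]\,w.$$
If $(x_1,x_2)\ne(z_1,z_2)$, at most one indicator in the sum is nonzero. Then $F_{x,z}$ equals some $q_i$ or $q_i+w$, and has minimum zero. If $(x_1,x_2)=(z_1,z_2)$, then $F_{x,z}=q$ for $x\ne z$, and $F_{x,x}=q+w$. The conditions on minima therefore hold.

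Let $W$ be spanned by all functions of a single coordinate and all functions of a single form $z_1+iz_2$ with $1\le i\le I$. Then $\dim W\le3n+\sum_{i=1}^I(i+1)n$.

In both parts, $\dim W\le c_0n$ for a constant $c_0$, which is $2$ in part 1. For $d\ge2c_0$, let $n=2^r$ be the largest power of two with $c_0n\le d$, and put $L=\lfloor D\rfloor-kr\ge D/3$. Lemma A.4 gives $N_U(d,D)\ge\frac D{12}\big(\frac d{2c_0}\big)^k$. ∎

### A.5 Exponential Lower Bounds with Small Values

**Lemma A.8.** *Let $\ell,\beta\ge1$ be integers. Suppose that affine functions $a_0,a_1,a_2$ satisfy $1\le a_2\le\beta$, $|a_1|\le\beta\ell$ and $|a_0|\le\beta\ell^2$ on $U$, and that*
$$\mu(a_2\tau^2+a_1\tau+a_0)=0\quad\text{for all integers }|\tau|\le\ell.$$
*Put $k=6\beta\ell$. Every agent with exact feedback has $\mathbb EN\ge\frac18e^{\ell/(12\beta)}$ on some problem with $D=k+1$, $d\le k^2$ and $H\le3k^2$.*

*Proof.* Let $Z=\{\pm1\}^k$ and $M=\ell+k/2$. The states are the words $y\in\{-1,+1,*\}^k$, together with a waiting state $\bar y$ for each word without blanks $*$. The initial state is entirely blank. Let $e(y)$ be the number of blanks, and set
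$$\tau=\sum_{i:\,y_i\ne*}y_iz_i,\qquad S=\ell+e(y)+\tau,$$
$$f_y(z)=1+(k+\ell)^2-S^2+e(y),\qquad f_{\bar y}=f_y+M^2.$$
The profiles lie in $[1,3k^2]$ and $f_{s_0}=k+1$. They are quadratic in $z$, so they span at most $1+k+\binom k2\le k^2$ dimensions.

*Words with blanks.* A binary choice fills the first blank. Writing the sign of $z$ preserves $S$ and has residual $0$. Writing the other sign lowers $S$ by $2$ and has residual $4(S-1)$. If $|\tau|\le\ell$, then $S\ge1$, so $z$ is not exposed.

*Waiting states.* The state $\bar y$ moves to $y$ with probability $M^{-2}$ and otherwise stays. Its residual is zero.

*Complete words.* For $\sigma=\pm1$, a *$\sigma$-reset* replaces $y$ by $\sigma y$ and then blanks each letter independently with probability $\frac12$. Afterwards, $S$ has mean $M+\sigma\tau/2$ and variance $(k-\sigma\tau)/2$, and $e$ has mean $k/2$. The expected change of profile is therefore
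$$\Delta_\sigma=\tfrac34\tau^2+\big(2\ell-\sigma(M-\tfrac12)\big)\tau-(M^2-\ell^2).$$
With $\theta=3/(8\beta)$, define the following affine functions of the action:
$$\lambda=\frac{a_2}{2\beta},\qquad\lambda_\pm=\frac12\Big(\lambda\pm\frac{2\ell\lambda-\theta a_1}{M-1/2}\Big),\qquad\lambda_0=\theta a_0+\lambda(M^2-\ell^2).$$
From $y$, perform a $\pm$-reset with probability $\lambda_\pm$, move to $\bar y$ with probability $(\lambda_0-1)/M^2$, and otherwise stay.

We check that these are probabilities. First, $\frac1{2\beta}\le\lambda\le\frac12$, and so
$$|2\ell\lambda-\theta a_1|\le(2+\beta)\ell\lambda\le(M-\tfrac12)\lambda.$$
Thus $\lambda_\pm\ge0$ and $\lambda_++\lambda_-\le\frac12$. Second, $|\theta a_0|\le\frac38\ell^2$ and $M^2-\ell^2\ge9\beta^2\ell^2$, which give $1\le\lambda_0\le M^2/2$.

The residual at $y$ is
$$1+\lambda_+\Delta_++\lambda_-\Delta_-+(\lambda_0-1)=\theta\,(a_2\tau^2+a_1\tau+a_0).$$
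Again, $z$ is not exposed if $|\tau|\le\ell$.

By Hoeffding's inequality, each state exposes at most a fraction $2e^{-\ell^2/(2k)}=2e^{-\ell/(12\beta)}$ of $Z$. Apply Lemma A.3 with $T=\lfloor\frac14e^{\ell/(12\beta)}\rfloor$. ∎

An agent that was told values could compare the two ways of filling each blank. It would reach $y=z$, where $h^\star=1$, in $O(k)$ episodes. This justifies the comparison in Insight 3.

**Theorem A.9.** *Let $\ell\ge1$ be an integer, and suppose that either*

1. *$U=[-1,1]^m$ with $m\ge2\ell+1$, or*
2. *$U$ is planar and $\partial U$ contains an arc of an ellipse that is not contained in $U$.*

*Then every agent with exact feedback has $\mathbb EN\ge\frac18e^{c\ell}$ on some problem with $D=O(\ell)$ and $d,H=O(\ell^2)$. In case 1, $c=1/48$ and the implied constants are absolute. In case 2, $c>0$ and the implied constants depend only on $U$.*

*Proof.* For the cube, index $2\ell+1$ action coordinates by $j=-\ell,\dots,\ell$. Every integer $|\tau|\le\ell$ satisfies $\sum_j|\tau-j|=\tau^2+\ell(\ell+1)$. Hence
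$$\tau^2+\ell(\ell+1)+\sum_ju_j(\tau-j)$$
has minimum zero over $U$. Lemma A.8 applies with $\beta=4$.

In case 2, choose affine coordinates in which the ellipse is the unit circle. As $U$ does not contain it, some unit vector $e$ has $\max_U\langle e,u\rangle<1$. Rotate so that $e=(-1,0)$, which gives $1+u_1>0$ on $U$. Put
$$n(t)=\frac{(1-t^2,\,2t)}{1+t^2},\qquad G_t(u)=(1+t^2)\big(1-\langle n(t),u\rangle\big)=(1+u_1)t^2-2u_2t+(1-u_1).$$
At an inner point of the arc, the supporting line of $U$ is the tangent to the circle. So $\mu(G_t)=0$ for all $t$ in some interval $[t_0-\eta,t_0+\eta]$ with $\eta>0$.

Choose $b$ such that $b\eta^2(1+u_1)\ge1$ on $U$. As a polynomial in $\tau$, the function $b\ell^2G_{t_0+\eta\tau/\ell}$ satisfies the conditions of Lemma A.8, with a $\beta$ independent of $\ell$. ∎

**Corollary A.10.** *Let $U$ be a planar convex body bounded by finitely many segments and elliptic arcs. Then $N_U(d,D)$ is bounded by a polynomial in $d$ and $D$ if and only if $U$ contains the full ellipse of each arc.*

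*Proof.* If it does, $U$ is the convex hull of these ellipses and the endpoints of the segments, and Theorem A.1 applies. Otherwise Theorem A.9 applies. ∎

It remains to prove the standard determinant estimate used in Theorem A.2 (cf. [10]).

**Lemma A.11.** *Let $x_j,y_j\in\mathbb R^M$, for $1\le j\le J$, satisfy $\|x_j\|\le X$, $\|y_j\|\le Y$ and $\langle x_j,y_j\rangle\ge\gamma>0$. Suppose that $|\langle x_i,y_j\rangle|\le\eta$ for $i<j$, where $J\eta^2\le\gamma^2/2$. Then $2^J\le(1+2JX^2Y^2/\gamma^2)^M$.*

*Proof.* Put $\lambda=\gamma^2/(2Y^2)$ and $\Sigma_j=\lambda I+\sum_{i<j}x_ix_i^\top$. Then $y_j^\top\Sigma_jy_j\le\gamma^2$, so Cauchy–Schwarz gives $x_j^\top\Sigma_j^{-1}x_j\ge1$. Each rank-one update therefore at least doubles the determinant. Hence $2^J\lambda^M\le\det\Sigma_{J+1}\le(\lambda+JX^2)^M$. ∎
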